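# An Inertia Threshold for Global Convergence of Iterative Rank Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract—** The iterative rank minimization (IRM) method of Sun and Dai treats a nonconvex quadratically constrained quadratic program (QCQP) by penalizing the second largest eigenvalue of the lifted matrix. This paper asks what a failure of IRM proves about the problem being solved. Suppose that the weight is raised whenever progress stalls. For almost every QCQP with $m\ge2$ constraints and a bounded, strictly feasible relaxation, IRM then drives the second eigenvalue to zero from every starting point, unless some aggregated constraint excludes the origin and has at most $m-2$ negative eigenvalues. For slowly growing weights, the objective value is bounded, up to any tolerance, by a Lagrangian dual in which $m-2$ negative eigenvalues are allowed. A linear algebra step between iterations removes the genericity assumption and gives explicit rates. The number $m-2$ cannot be lowered. The results extend to every target rank.

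**Index Terms—** Quadratically Constrained Quadratic Programming; Semidefinite Programming; Rank Minimization; Inertia; Global Convergence

## I. INTRODUCTION

Nonconvex QCQPs arise in signal processing, power systems and optimal control. Their semidefinite programming (SDP) relaxation gives a lower bound, but generally no feasible point. Sun and Dai [1] proposed to recover one through a sequence of SDPs. Each SDP penalizes the spectral norm $r_k$ of the unknown matrix on the complement of the previous leading eigenvector. Later work [2], [3] develops the method and extends it to general rank bounds.

Proposition 2 of [1] asserts that $r_k\to0$ whenever the subproblems are feasible. This cannot hold in general, since a feasible relaxation does not imply a feasible QCQP. The proof needs the optimal values of the subproblems to grow more slowly than the weights, but shows only that each value is finite. It is therefore natural to ask what actually controls these values.

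The closest guarantees for penalized relaxations are local. Madani et al. [4], [5] obtain feasibility from a starting point that is sufficiently near the feasible set and satisfies a constraint qualification. General global results require a large target rank $p$. Solutions of rank at most $p$ exist when $m<(p+1)(p+2)/2$ [6], [7], and factorized problems generically have no spurious second-order critical points when $m<p(p+1)/2$ [8], [9]. For $p=1$, these conditions allow at most two constraints.

Inertia offers a way to allow more constraints. Quadratic systems whose linear combinations all have many negative eigenvalues are known to be solvable [10, Ch. 20], [11]. Second-order conditions also limit the number of negative eigenvalues of the Lagrangian Hessian at an optimum [12]. These facts motivate the quantities used below, but they do not describe the iterates of IRM, which can stop at saddle points. Saddle avoidance from almost every initial point [13] does not apply either, because IRM is nonsmooth and has a prescribed start.

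To my knowledge, this paper gives the first global convergence criterion and the first a priori objective bound for IRM beyond the range of [6], [7]. The main observation is specific to the spectral norm penalty. At a stationary matrix of high rank, the subproblem has a whole segment of minimizers. Generically, any increase of the weight then forces a step whose length is bounded away from zero.

The problem is formulated in §II. In §III, IRM is analyzed for generic data, with only its weight schedule changed. In §IV, a rank reduction step is added to cover all data. Sharpness and random instances are treated in §V, and §VI concludes.

## II. PROBLEM FORMULATION

Consider the homogeneous QCQP

$$
\min\ x^TQ_0x\quad\text{s.t.}\quad x^TQ_jx=c_j\ (j\in E),\qquad x^TQ_jx\le c_j\ (j\notin E),\tag{1}
$$

where $j=1,\dots,m$ and $Q_0,\dots,Q_m\in\mathbb S^n$. Let $f(X)=\langle Q_0,X\rangle$. Let $\mathcal F$ be the set of $X\succeq0$ satisfying the constraints with $\langle Q_j,X\rangle$ in place of $x^TQ_jx$. The goal is to minimize $f$ over the matrices in $\mathcal F$ of rank at most $p$, where $1\le p<n$. Problem (1) is the case $p=1$. The following is assumed throughout.

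**Assumption 1.** *The set $\mathcal F$ is bounded and contains a positive definite matrix.*

Write $R=\max_{\mathcal F}\operatorname{tr}X$, $\Lambda=\{\lambda\in\mathbb R^m:\lambda_j\ge0\text{ for }j\notin E\}$, and $Q(\lambda)=\sum_{j\ge1}\lambda_jQ_j$. For a symmetric matrix, $\|\cdot\|$ is the spectral norm and $\operatorname{ind}$ is the number of negative eigenvalues. The threshold of this paper is

$$
s=\max\left\{0,\ \left\lfloor\frac{m-1-p(p+1)/2}{p}\right\rfloor\right\}.\tag{2}
$$

Thus $s=m-2$ for $p=1$ and $m\ge2$. For general $p$, $s=0$ exactly in the range of [6], [7]. Define

$$
d_i=\sup\{-c^T\lambda:\ \lambda\in\Lambda,\ \operatorname{ind}(Q_0+Q(\lambda))\le i\}.\tag{3}
$$

By strong duality, $d_0=\min_{\mathcal F}f$. Each $\lambda\in\Lambda$ gives an aggregated constraint $x^TQ(\lambda)x\le c^T\lambda$. The next assumption is used only where stated.

**Assumption 2.** *Every nonzero $\lambda\in\Lambda$ with $c^T\lambda\le0$ satisfies $\operatorname{ind}Q(\lambda)>s$.*

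This assumption implies $d_s<\infty$. Otherwise, a normalized maximizing sequence in (3) would accumulate at a vector violating it.

## III. GLOBAL CONVERGENCE OF IRM FOR GENERIC PROBLEMS

### A. The Iteration and Its Weights

Let $\rho(X)$ be the $(p+1)$th largest eigenvalue of $X\succeq0$. A *tail projector* of $X$ is a matrix $P=VV^T$, where the columns of $V$ are orthonormal eigenvectors for the $n-p$ smallest eigenvalues. Define

$$
F_w(X)=f(X)+w\rho(X),\qquad G_w(P)=\min_{Y\in\mathcal F}\ f(Y)+w\|PYP\|.\tag{4}
$$

IRM starts from a minimizer $X_0$ of $f$ on $\mathcal F$. Given a tail projector $P_{k-1}$ of $X_{k-1}$, it takes a minimizer $X_k$ in the problem defining $G_{w_k}(P_{k-1})$. Ties may be broken arbitrarily. Put

$$
r_k=\|P_{k-1}X_kP_{k-1}\|,\qquad g_k=f(X_k)+w_kr_k.
$$

The Courant–Fischer theorem gives $\rho(X_k)\le r_k$. Hence

$$
F_{w_k}(X_k)\le g_k,\qquad G_w(P_k)\le F_w(X_k)\quad\text{for all }w\ge0.\tag{5}
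$$

In [1], the weight grows at every iteration. Here it moves through levels $0<\omega_1<\omega_2<\cdots$ according to the usual progress test of penalty methods.

> **Algorithm 1: IRM with a progress test**
> **Input:** problem data, levels $\omega_j$, tolerances $\eta_j>0$
> 1. Compute $X_0$ and $P_0$. Set $j=k=1$.
> 2. Set $w_k=\omega_j$ and compute $X_k$, $r_k$ and $P_k$.
> 3. If $F_{w_k}(X_k)-G_{w_k}(P_k)\le\eta_j$, increase $j$ by one.
> 4. Increase $k$ by one and return to step 2.

If the level is kept, the SDP solved in step 3 supplies the next iterate, and $F_{\omega_j}$ falls by more than $\eta_j$. Each level therefore lasts finitely many iterations and costs one extra SDP.

### B. Stationary Pairs

Let $\lambda_0\ge0$, and let $X$ minimize $\lambda_0f(Y)+\|PYP\|$ over $\mathcal F$. Put $r=\|PXP\|$. By Assumption 1, there are $\lambda\in\Lambda$, $S=PSP\succeq0$ and $Z\succeq0$ such that

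$$
\begin{gathered}
\lambda_0Q_0+Q(\lambda)=Z-S,\qquad \operatorname{tr}S=1,\qquad ZX=0,\\
PXP\,S=rS,\qquad \lambda_j(c_j-\langle Q_j,X\rangle)=0\quad(j\ge1).
\end{gathered}\tag{6}
$$

These conditions give $\lambda_0f(X)+r=-c^T\lambda$.

For $w\in(0,\infty]$, call $(X,P)$ *stationary for $w$* if $X$ is such a minimizer for $\lambda_0=1/w$ and $P$ is a tail projector of $X$. Its *value* is $f(X)/w+\rho(X)$. At a stationary pair, $XS=\rho(X)S$.

**Lemma 3.** *Let $(X,P)$ be stationary for $w$, with $p<\operatorname{rank}X\le p+s$. If $w<\infty$, then $F_w(X)\le d_s$. If $w=\infty$, there is $\lambda\in\Lambda$ with $c^T\lambda<0$ and $\operatorname{ind}Q(\lambda)\le s$.*

*Proof.* Since $\rho(X)>0$, the range of $S$ lies in the range of $PX$. Thus $\operatorname{ind}(Z-S)\le\operatorname{rank}S\le s$. For finite $w$, use $w\lambda$ in (3). For $w=\infty$, use $-c^T\lambda=\rho(X)$. ∎

It remains to rule out higher ranks. For $X\in\mathcal F$ with tail projector $P$, define

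$$
\mathcal L^+(X,P)=\{X^{1/2}KX^{1/2}:\ K\in\mathbb S^n,\ PKP=\tau P\text{ for some }\tau\in\mathbb R\}.
$$

Let $\mathcal L$ be the subspace with $\tau=0$. If $\operatorname{rank}X=p+\ell$ with $\ell>s$, then (2) gives

$$
\dim\mathcal L=p(p+1)/2+p\ell\ge m,\qquad \mathcal L^+=\mathcal L\oplus\mathbb RX.\tag{7}
$$

Since $P$ commutes with $X$, each $\Delta\in\mathcal L^+$ satisfies $P\Delta P=\tau PX$. The penalty is therefore affine in these directions:

$$
\|P(X+\Delta)P\|=(1+\tau)\rho(X)\quad\text{whenever }X+\Delta\succeq0.\tag{8}
$$

Below, "almost all" refers to Lebesgue measure on the data $(Q_0,\dots,Q_m,c)$. The following standard semialgebraic facts are used [14].

- A set has positive measure exactly when it has full dimension, or equivalently nonempty interior.
- Maps do not increase dimension. A family has dimension at most that of its base plus that of its largest fiber.
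- A family of nonempty sets over an open set has a selection that is $C^1$ on a smaller open set.

The dimension count in the next proof follows the approach of [15].

**Lemma 4.** *For almost all data there is a finite set $\mathcal W\subset(0,\infty)$ such that the following hold for every $w\in(0,\infty]\setminus\mathcal W$.*

*(i) If stationary pairs $(X,P)$ and $(X',P')$ have the same value and $\rho(X)>0$, then $X=X'$.*

*(ii) If $(X,P)$ is stationary and $\operatorname{rank}X>p+s$, then $Q_0,\dots,Q_m$ are linearly independent as functionals on $\mathcal L^+(X,P)$.*

*Proof.* First fix $\lambda_0\in\{0,1\}$. Feasibility, the tail projector property and (6) are semialgebraic conditions.

Suppose that (i) fails on a set of positive measure. On some open set of data, two violating tuples $(X,P,\lambda,S,Z)$ can then be chosen as $C^1$ functions. We differentiate the value $\phi=\lambda_0f(X)+\rho$ of either tuple, where $\rho=\rho(X)=\langle S,X\rangle$.

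Freeze $Z$ and $\lambda$ at a base point. The functions $\langle Z,X\rangle$ and $\lambda_j(c_j-\langle Q_j,X\rangle)$ are nonnegative and vanish there, so their differentials vanish. Next, differentiate $XS=\rho S$, multiply on the left by the orthogonal projector onto $\ker(X-\rho I)$, and take traces. This gives $d\rho=\langle S,dX\rangle$. Together with (6), these identities yield

$$
d\phi=\sum_{j=0}^m\lambda_j\langle X,dQ_j\rangle-\sum_{j=1}^m\lambda_j\,dc_j.
$$

The two values agree on an open set. Hence $\lambda=\lambda'$ and $\lambda_jX=\lambda_jX'$ for $j=0,\dots,m$. Some $\lambda_j$ is nonzero, because $\langle Z-S,X\rangle=-\rho\ne0$. Thus $X=X'$, a contradiction.

For (ii), put $\nu=n(n+1)/2$. When $\rho>0$, the tuple $(X,P,S,Z)$ is determined by

$$
P,\qquad (I-P)X,\qquad T=PX+S-Z.
$$

Indeed, $Z=PZP$ is supported on $\ker X$, and $S$ is supported on the $\rho$-eigenspace of $PX$. Therefore $Z=(-T)_+$ and $S=(T-\rho P)_+$, where $(\cdot)_+$ is the positive part. The condition $\operatorname{tr}S=1$ determines $\rho$. These tuples consequently form a set of dimension at most

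$$
p(n-p)+\frac{p(p+1)}2+\frac{(n-p)(n-p+1)}2=\nu.
$$

Choose $i\in\{0,\dots,m\}$ with $\lambda_i\ne0$. By (6), the data are determined by this tuple, the $m$ pairs $(\lambda_j,c_j-\langle Q_j,X\rangle)$, and the $m$ matrices $Q_j$ with $j\ne i$. Each pair lies in a one-dimensional set. The total dimension is thus at most $\nu+m+m\nu$, which is the dimension of the data space.

The functional $Z-S$ vanishes on $\mathcal L$ but not at $X$. Hence (ii) holds whenever the $m$ matrices $Q_j$, $j\ne i$, are independent on $\mathcal L$. By (7), dependence is a proper algebraic condition on these matrices for each fixed $(X,P)$. The violating data therefore have less than full dimension.

The case $\lambda_0=0$ settles $w=\infty$. A finite weight reduces to $\lambda_0=1$ on replacing $Q_0$ by $Q_0/w$. By Fubini's theorem, for almost all data the exceptional weights form a null set. This set is semialgebraic, so it is finite. ∎

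Data satisfying Lemma 4 are called *generic*. The next lemma shows that raising the weight ejects the iterate from a stationary matrix of high rank.

**Lemma 5.** *For generic data, consider a sequence of tuples $(X,P,w,w',\eta,X')$ with the following properties:*

- *$X\in\mathcal F$, $P$ is a tail projector of $X$, and $0<w<w'$;*
- *$F_w(X)-G_w(P)\le\eta$, and $\eta w'/(w'-w)\to0$;*
- *$X'$ attains $G_{w'}(P)$;*
- *$(X,P)$ converges to a pair $(\bar X,\bar P)$ that is stationary for a weight outside $\mathcal W$, with $\operatorname{rank}\bar X>p+s$.*

*Then $\liminf\,[f(X')-f(X)]>0$.*

*Proof.* The linear maps

$$
(B,\tau)\mapsto\Big(\big\langle Q_j,\,X^{1/2}(B-PBP+\tau P)X^{1/2}\big\rangle\Big)_{j=0}^m
$$

on $\mathbb S^n\times\mathbb R$ converge to a surjective map, by Lemma 4(ii). So there is a fixed $\gamma>0$ such that, eventually, some $\Delta=X^{1/2}KX^{1/2}\in\mathcal L^+(X,P)$ satisfies

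$$
\|K\|\le1,\qquad f(\Delta)=\gamma,\qquad \langle Q_j,\Delta\rangle=0\quad(j\ge1).
$$

Both $X+\Delta$ and $X-\Delta$ belong to $\mathcal F$. Let $h_w(Y)=f(Y)+w\|PYP\|$. By (8), the values $h_w(X\pm\Delta)$ have mean $F_w(X)$, and both are at least $G_w(P)$. With the optimality of $X'$, this gives

$$
h_w(X+\Delta)\le h_w(X')+2\eta,\qquad h_{w'}(X')\le h_{w'}(X+\Delta).
$$

Since $w'h_w-wh_{w'}=(w'-w)f$, it follows that

$$
f(X')\ge f(X)+\gamma-\frac{2\eta w'}{w'-w}.\qquad∎
$$

### C. Convergence of the Algorithm

**Proposition 6.** *Let the data be generic, $\omega_j=\beta^j$ with $\beta>1$, and $\eta_j\to0$. For every run of Algorithm 1, even from an arbitrary $X_0\in\mathcal F$, one of the following holds.*

*(a) $r_k\to0$, so every accumulation point is feasible and has rank at most $p$.*

*(b) $X_k$ converges to a matrix of rank at most $p+s$, and some $\lambda\in\Lambda$ satisfies $c^T\lambda<0$ and $\operatorname{ind}Q(\lambda)\le s$.*

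*In particular, Assumption 2 implies (a).*

*Proof.* Put $e_k=(g_k-d_0)/w_k\ge r_k$. By (5),

$$
e_{k+1}\le\rho(X_k)+\frac{f(X_k)-d_0}{w_{k+1}}\le e_k.
$$

Since $w_k\to\infty$, the sequences $e_k$, $r_k$ and $\rho(X_k)$ have a common limit $r_*$. Suppose that $r_*>0$. For every $Y\in\mathcal F$,

$$
\|P_kYP_k\|+\frac{f(Y)-d_0}{w_{k+1}}\ge e_{k+1}\ge r_*.
$$

Every accumulation point of $(X_k,P_k)$ is therefore stationary for $w=\infty$, with value $r_*$. By Lemma 4(i), $X_k$ converges to a matrix $\bar X$.

Suppose that $\operatorname{rank}\bar X>p+s$. Take a subsequence of the iterations at which the level is raised, along which $P_k$ converges. Lemma 5 applies because $\eta_j\beta/(\beta-1)\to0$. It contradicts $f(X_{k+1})-f(X_k)\to0$. Hence $\operatorname{rank}\bar X\le p+s$, and Lemma 3 gives (b). ∎

With slowly growing weights, the same mechanism controls the objective.

**Proposition 7.** *Let the data be generic, and let $\epsilon,W>0$. For all sufficiently small $\delta>0$, every run of Algorithm 1 with $\omega_j=j\delta$ and $\eta_j=\delta^2$ satisfies*

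$$
f(X_k)+w_kr_k\le d_s+\epsilon\quad\text{whenever }w_k\le W.
$$

*These iterates thus obey $f(X_k)\le d_s+\epsilon$ and $r_k\le(d_s-d_0+\epsilon)/w_k$.*

*Proof.* Assume $d_s<\infty$. Let $Y_0=X_0$, let $Y_j$ be the last iterate at level $j$, and put $\varphi_j=F_{j\delta}(Y_j)$. Then $\varphi_0=d_0$. By (5), every iterate $X_k$ at level $j+1$ satisfies

$$
\varphi_{j+1}\le g_k\le\varphi_j+\delta\rho(Y_j).\tag{9}
$$

Let $J$ be $[0,W]$ with the open $\epsilon$-neighborhood of $\mathcal W\cup\{0\}$ removed. We claim that, for all small $\delta$ and all runs,

$$
j\delta\in J,\quad \rho(Y_j)\ge\epsilon,\quad \varphi_j\ge d_s+\epsilon
\quad\Longrightarrow\quad\varphi_{j+1}\le\varphi_j.\tag{10}
$$

Otherwise, take violations with $\delta\to0$. Write $X=Y_j$, $w=j\delta$ and $w'=w+\delta$. Let $X'$ be the next iterate, and let $P,P'$ be the chosen tail projectors. The progress test gives

$$
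\varphi_j-\delta^2\le G_w(P)\le\varphi_j.
$$

Whether or not level $j+1$ ends at $X'$, one also has

$$
\varphi_j<\varphi_{j+1}\le G_{w'}(P')+\delta^2\le F_{w'}(X')+\delta^2\le\varphi_j+\delta R+\delta^2.
$$

Pass to a subsequence on which both pairs converge and $w\to\bar w\in J$. By continuity of $F$ and $G$, both limits are stationary for $\bar w$ and have the same value. Lemma 4(i) shows that $X$ and $X'$ have the same limit $\bar X$. Since $\rho(\bar X)>0$ and $F_{\bar w}(\bar X)>d_s$, Lemma 3 gives $\operatorname{rank}\bar X>p+s$. This contradicts Lemma 5, because $\delta^2w'/(w'-w)\to0$. So (10) holds.

Given $k$ with $w_k\le W$, sum (9) from the last earlier level at which $\varphi_j<d_s+\epsilon$. At most $(|\mathcal W|+1)(2\epsilon/\delta+1)$ of the points $j\delta\le W$ lie outside $J$, and each contributes at most $\delta R$. The first and last steps also contribute at most $\delta R$ each. By (10), every other step contributes at most $\delta\epsilon$. Thus

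$$
g_k\le d_s+\epsilon+\epsilon W+2\delta R+R(|\mathcal W|+1)(2\epsilon+\delta).
$$

Since $\epsilon$ was arbitrary, the proposition follows. ∎

Genericity cannot simply be dropped. For $Q_0=0$ and the constraints $x_1^2=2$, $x_2^2=1$, Assumption 2 holds with $p=1$. Yet $X_k=\operatorname{diag}(2,1)$ for all $k$ is a valid run.

## IV. A RANK REDUCTION STEP FOR ARBITRARY PROBLEMS

The directions in (8) can also be followed explicitly. This is the rank reduction of Barvinok [6] and Pataki [7], restricted to directions on which the IRM penalty is affine.

**Lemma 8.** *Given $X\in\mathcal F$ and $w\ge0$, one can find $\hat X\in\mathcal F$ with $\operatorname{rank}\hat X\le p+s$ and $F_w(\hat X)\le F_w(X)$. It is reached along at most $n$ line segments in $\mathcal F$, on which $F_w$ never exceeds $F_w(X)$.*

*Proof.* Suppose that $\operatorname{rank}X>p+s$, and let $P$ be a tail projector. By (7), some nonzero $\Delta\in\mathcal L^+$ satisfies $\langle Q_j,\Delta\rangle=0$ for all $j\ge1$. Choose its sign so that $f(\Delta)+w\tau\rho(X)\le0$.

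The range of $\Delta$ lies in that of $X$, and $\mathcal F$ is bounded. Hence there is a largest $t>0$ with $X+t\Delta\succeq0$, and the rank drops at this $t$. By (8) and the Courant–Fischer theorem, $F_w\le F_w(X)$ on the whole segment. Repeat from its endpoint. ∎

Each segment requires only a linear system and eigenvalue computations.

> **Algorithm 2: IRM with rank reduction**
> **Input:** problem data, weights $0=w_0<w_1<w_2<\cdots$
> 1. Solve the relaxation for $X_0$. Set $k=0$.
> 2. Apply Lemma 8 to $X_k$ with weight $w_k$. Let $P_k$ be a tail projector of the result $\hat X_k$.
> 3. Compute $X_{k+1}$ and $r_{k+1}$ from $G_{w_{k+1}}(P_k)$.
> 4. Increase $k$ by one and return to step 2.

Let $N_s(H)$ be the sum of the $s$ largest eigenvalues of $(-H)_+$, or of all of them if $s\ge n$. Let $N(H)=\operatorname{tr}(-H)_+$.

**Lemma 9.** *Let $X\in\mathcal F$ have rank at most $p+s$ and tail projector $P$, and let $w>0$. There is $\lambda\in\Lambda$ such that $H=Q_0+Q(\lambda)$ satisfies*

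$$
G_w(P)=-c^T\lambda\le f(X)+\rho(X)N_s(H),\qquad N(H)\le w.
$$

*Proof.* Apply (6) at a minimizer of the subproblem, and multiply its multiplier vector by $w$. Then $G_w(P)=-c^T\lambda$ and $H\succeq-wS$. This gives $N(H)\le w$ and $(I-P)H(I-P)\succeq0$. The positive semidefinite matrix $PX$ has rank at most $s$ and norm $\rho(X)$. Therefore

$$
f(X)+c^T\lambda\ge\langle H,X\rangle\ge\langle H,PX\rangle\ge-\rho(X)N_s(H).\qquad∎
$$

For $\beta\ge1$, define

$$
D(\beta)=\sup\{-c^T\lambda:\ \lambda\in\Lambda,\ N(H)\le\beta N_s(H)\text{ for }H=Q_0+Q(\lambda)\}.
$$

Note that $D(1)=d_s$. Under Assumption 2, also define

$$
\theta=\max\left\{\frac{N_s(Q(\lambda))}{N(Q(\lambda))}:\ \lambda\in\Lambda,\ \|\lambda\|_2=1,\ c^T\lambda\le0\right\},
$$

with $\theta=0$ if the set is empty. Compactness gives $\theta<1$. Finally, put $\Gamma=\max_{\mathcal F}f-d_0$.

**Proposition 10.** *For all data satisfying Assumption 1, every run of Algorithm 2 has the following properties for all $k\ge1$.*

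*(a) If $w_k=k\delta$, then $f(X_k)+w_kr_k\le d_s+\delta R$.*

*(b) If $w_k=w_1\beta^{k-1}$, then $f(X_k)+w_kr_k\le\max\{d_0+w_1R,\ D(\beta)\}$.*

*(c) Under Assumption 2, $D(\beta)<\infty$ whenever $\beta\theta<1$. For any weights,*

$$
r_k\le\theta^kR+\Gamma\sum_{i=1}^k\frac{\theta^{k-i}}{w_i}.
$$

Under Assumption 2, geometric weights therefore give linear convergence of $r_k$ for every $\beta>1$. When $\beta\theta<1$, they give $r_k=O(\beta^{-k})$, the order asserted in [1].

*Proof.* Set $g_0=d_0$. By Lemma 8, $F_{w_k}(\hat X_k)\le g_k$. Lemma 9 then supplies $\lambda$ and $H$ with

$$
g_{k+1}=-c^T\lambda\le g_k+\rho(\hat X_k)\,(N_s(H)-w_k).
$$

Consequently, $g_{k+1}>g_k$ is possible only if

$$
w_k<N_s(H)\le N(H)\le w_{k+1}.\tag{11}
$$

For (a), (11) shows that at most $s$ eigenvalues of $H$ are below $-\delta$. By duality, some $\mu\in\Lambda$ satisfies $Q(\mu)\succeq I$ and $c^T\mu=R$. Then $\lambda+\delta\mu$ is admissible for $d_s$, so $g_{k+1}\le d_s+\delta R$. Induction proves (a).

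For (b), first note that $g_1\le d_0+w_1R$. For $k\ge1$, (11) gives $N(H)\le\beta N_s(H)$, and hence $g_{k+1}\le D(\beta)$. Induction applies again.

For (c), suppose that $D(\beta)=\infty$. Normalizing a maximizing sequence gives a unit $\lambda\in\Lambda$ with $c^T\lambda\le0$ and $N(Q(\lambda))\le\beta N_s(Q(\lambda))$. This forces $\beta\theta\ge1$.

Next, Lemma 9 with zero objective and unit weight gives

$$
\min_{Y\in\mathcal F}\|P_kYP_k\|\le\theta\rho(\hat X_k).
$$

Indeed, a positive minimum has a multiplier with $c^T\lambda<0$, so $N_s(Q(\lambda))\le\theta$. Put $e_0=R$ and $e_k=(g_k-d_0)/w_k$ for $k\ge1$. Then $\rho(\hat X_k)\le e_k$. Using the minimizing $Y$ in the next subproblem yields

$$
r_{k+1}\le e_{k+1}\le\theta e_k+\Gamma/w_{k+1}.
$$

Iterating this inequality proves (c). ∎

## V. EXAMPLES

Two analytical examples are presented. The first shows that the threshold is sharp. The second shows that the results allow a number of constraints proportional to $n$.

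### A. Sharpness of the Threshold

**Proposition 11.** *Let $p,s\ge1$ and $m=p(p+1)/2+ps+1$. There is a nonempty open set of data with $m$ equality constraints, satisfying Assumption 1, on which the following hold.*

*(i) The QCQP is feasible.*

*(ii) Every nonzero $\lambda$ with $c^T\lambda\le0$ satisfies $\operatorname{ind}Q(\lambda)\ge s$.*

*(iii) IRM started from the relaxation has $r_k\ge1/2$ for all $k\ge1$, for any positive weights, with or without rank reduction.*

*Proof.* Identify $\mathbb R^{m-1}$ with $\mathbb S^p\times\mathbb R^{s\times p}$, with the Frobenius norm. Put $L=s+3$ and $b=(LI_p,0)$. Let $a_1,\dots,a_m$ be the vertices of a full-dimensional simplex with barycenter $b$, all within distance $\gamma\le1/2$ of $b$.

Write $x=(u,v,z_1,\dots,z_m)$, with $u\in\mathbb R^p$ and $v,z_i\in\mathbb R^s$. Define $\zeta_i=\gamma^{-2}\operatorname{tr}X_{z_iz_i}$ and $\zeta=\sum_i\zeta_i$. Take $f=\zeta$ and the constraints

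$$
(X_{uu},X_{vu})+\sum_i\zeta_ia_i=b,\qquad \operatorname{tr}X_{vv}-\zeta=s.
$$

They imply

$$
\big\|\big(X_{uu}-(1-\zeta)LI_p,\ X_{vu}\big)\big\|_F\le\gamma\zeta.\tag{12}
$$

Hence $\zeta\le2$ and $\operatorname{tr}X\le R_0:=p(L+1)+s+4$. Taking $\zeta_i=1/(2m)$ gives a positive definite diagonal feasible matrix, so Assumption 1 holds.

For (i), take $u=0$, $\|v\|_2^2=s+1$ and $\|z_i\|_2^2=\gamma^2/m$. Scaling $v$ and the $z_i$ shows that the constraint Jacobian is surjective there. Feasibility therefore persists for nearby data, and the $Q_j$, $j\ge1$, are independent.

For (ii), write $\lambda=(y,t)$, so that $c^T\lambda=\langle y,b\rangle+ts$. If $t<0$, or if $\langle y,a_i\rangle<t$ for some $i$, then $Q(\lambda)$ is negative definite on an $s$-dimensional coordinate block. Otherwise $\langle y,a_i\rangle\ge t\ge0$ for all $i$, and $c^T\lambda\le0$ forces $\lambda=0$. Property (ii) is open by compactness of the unit sphere.

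For (iii), put $\zeta_*=1/(2L)$, $\epsilon=\zeta_*/(8sR_0)$ and $\mathcal U=\{X\in\mathcal F:\zeta(X)\le\zeta_*\}$. Let $\bar P$ project onto the $(v,z)$ coordinates. On $\mathcal U$, (12) gives $X_{uu}\succeq(s+2)I_p$. The complementary diagonal block has trace at most $s+1$, and the off-diagonal block is $O(\gamma)$. Fix $\gamma$ so small that every tail projector of a matrix in $\mathcal U$ satisfies $\|P-\bar P\|<\epsilon$.

For any such projector $P$, any $w\ge0$ and any $Y\in\mathcal F$,

$$
\begin{aligned}
f(Y)+w\|PYP\|&\ge\zeta(Y)+w\big(1+\zeta(Y)/s-2R_0\epsilon\big),\\
G_w(P)&\le w(1+2R_0\epsilon).
\end{aligned}\tag{13}
$$

The first bound uses $\|Y_{vv}\|\ge1+\zeta(Y)/s$. The second uses the feasible matrix $\operatorname{diag}(LI_p,I_s,0)$. If $\zeta(Y)\ge\zeta_*$, the first right side exceeds the second by at least $(1+w)\zeta_*/(2s)$.

Thus $X_0$ and all subsequent subproblem solutions have $\zeta<\zeta_*$. The path in Lemma 8 cannot reach $\zeta=\zeta_*$ either, since $F_w$ there exceeds the second bound in (13). Consequently $r_k\ge1-2R_0\epsilon>1/2$.

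Finally, independence of the constraints and Assumption 1 make $\mathcal F$ continuous in the data in the Hausdorff metric. The strict projector bound persists under small perturbations, and the two bounds in (13) change by $o(1)(1+w)$. The margin above absorbs this change. ∎

On this open set, (ii) gives $d_{s-1}<\infty$, while $g_k\ge d_0+w_k/2$. Hence $s$ cannot be replaced by $s-1$ in Propositions 6, 7 or 10(a). For $p=1$, this covers every $m\ge3$. It also shows that Proposition 2 of [1] fails on an open set of feasible QCQPs.

### B. Random Problems on the Sphere

Let $p=1$. Minimize $x^TQ_0x$ subject to $\|x\|_2^2=1$ and $x^TQ_jx=0$ for $j=2,\dots,m$. The matrices $Q_0,Q_2,\dots,Q_m$ are drawn independently from the Gaussian orthogonal ensemble, normalized to have limiting spectrum $[-2,2]$.

**Proposition 12.** *Let $n\to\infty$ with $m/n\to\alpha\in(0,1/2)$, and let $q<0$ be the $\alpha$-quantile of the semicircle law. With probability tending to one, Assumptions 1 and 2 hold, and*

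$$
d_0\ge-2-o(1),\qquad d_s\le q+o(1),\qquad \theta\le(1-q^2/4)^{3/2}+o(1).
$$

*Proof.* A combination $M(y)$ of the random matrices with a unit coefficient vector $y$ belongs to the same ensemble. For a fixed Lipschitz function $h$, a fixed deviation of $n^{-1}\operatorname{tr}h(M(y))$ from its mean has probability $e^{-\Omega(n^2)}$ [16]. With high probability, the Gaussian linear map $y\mapsto M(y)$ has norm $O(\sqrt n)$ into the Frobenius norm. The normalized trace is then $O(1)$-Lipschitz in $y$. A net of size $e^{O(n)}$ therefore gives the semicircle law uniformly in $y$.

An aggregation with $c^T\lambda\le0$ has the form $aM-tI$, with $a,t\ge0$ not both zero. Its index is at least $(1/2-o(1))n>s$, so Assumption 2 holds. If $\mathcal F$ contained no positive definite matrix, separation would give a nonzero $\lambda$ with $Q(\lambda)\succeq0$ and $c^T\lambda\le0$. Hence Assumption 1 holds too.

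Increasing $t$ cannot increase $N_s/N$, since the mean magnitude of the $s$ most negative eigenvalues is at least that of all negative eigenvalues. Therefore

$$
\theta\le\frac{\int_{-2}^q|x|\sqrt{4-x^2}\,dx}{\int_{-2}^0|x|\sqrt{4-x^2}\,dx}+o(1)=(1-q^2/4)^{3/2}+o(1).
$$

Every Lagrangian Hessian has the form $aM-tI$, now with $a\ge1$ and dual value $t\in\mathbb R$. Index at most $s$ forces $t\le a(q+o(1))\le q+o(1)$. Finally, $d_0$ is at least the smallest eigenvalue of $Q_0$, which tends to $-2$. ∎

As $\alpha\to0$, the limiting bounds give $d_s-d_0=O(\alpha^{2/3})$ and $\theta=O(\alpha)$. For $\alpha\le0.13$ they give $\theta<1/2$. With the growth factor $\beta=2$ used in [1], Algorithm 2 then has $r_k=O(2^{-k})$. Algorithms designed for random systems are studied in [17]. The example here is meant only to show the range of the IRM guarantees.

## VI. CONCLUSIONS

The global behavior of IRM is governed by a sharp inertia threshold. For generic data, raising the weight after a progress test prevents convergence to stationary matrices of high rank. A failure then implies an aggregated constraint with at most $s$ negative eigenvalues, and slowly growing weights keep the objective below $d_s$ up to any tolerance. With rank reduction, the feasibility and objective guarantees hold without genericity and come with explicit rates.

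Local optimality of the limit is not asserted. Assumption 2 also excludes problems with roughly as many constraints as variables when $p=1$, including fully Boolean problems. It remains open whether Proposition 6 holds when the weight is raised at every iteration, without a progress test.
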